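\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{When Compositional Structure Beats the Pointwise Mean\\ for Densely Observed Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} Suppose that $n$ images are recorded on a common, sufficiently fine grid of polynomial size in $[0,1]^d$. Their location function is composed of a bounded number of $\beta$-H\"older functions of $t<d$ variables, with $\beta\ge1$. We show that the gain over pointwise averaging is governed by the index $s=\beta\max(\beta,d/t)$, which can be much larger than the entropy index $\beta d/t$. If the errors have dependence range at most $n^{-1/(2s)-\varepsilon}$, an M-estimator over structured ReLU networks has risk $o(1/n)$, without moment assumptions. For a class of stationary Gaussian errors with range at least $n^{-1/(2s)+\varepsilon}$, the pointwise mean is asymptotically minimax, provided the number of components is large in terms of $\varepsilon$. For Gaussian errors we also find the exponent of the second-order term of the minimax risk under Mat\'ern covariance, and the leading constant under logarithmic correlation. Here the upper and lower bounds meet as the number of components grows. The results extend to components of different types.

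\vspace{9pt}\noindent\textit{Key words and phrases:} Composition of functions; Deep neural networks; Functional data analysis; M-estimators; Second-order minimax risk.
\end{quotation}

\section{Introduction}

A sample of $n$ images with $N$ pixels each can be summarized pixel by pixel, with a mean squared error of order $1/n$. Deep network estimators are meant to do better by exploiting a compositional structure of the location function. This paper asks when they can, and by how much.

Wang and Cao \cite{WC} introduced the robust deep neural network (RDNN) estimator for this problem. Up to logarithms, their bound on its squared empirical error is $(nN^\nu)^{-\theta/(\theta+1)}$. Here $N^{-\nu}$ bounds the variance of the score, and $\theta$ is the smallest ratio $2\beta/t$ among the components. Wang, Cao and Shang \cite{WCS} give the same bound for least squares, with $N^{-\nu}$ bounding the largest eigenvalue of the normalized covariance matrix. They point out that it may fall below $1/n$. For errors with dependence range $\ell$, that eigenvalue is of order $\ell^d$, and the bound is $o(1/n)$ roughly when $\ell\ll n^{-1/(\theta d)}$.

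The index $\theta$ determines the minimax rate for independent observations \cite{BK,SH,KL}, and also for repeated measurements at random sites \cite{YYZ}. For dense designs and Sobolev classes, the rate $1/n$ was established in \cite{CY} for the mean and in \cite{KV,KNC} for robust locations. These results on rates do not say whether compositional structure improves on pointwise averaging once the rate $1/n$ is reached.

We show that the answer depends on a different index $s\ge\theta d/2$. When all components are $\beta$-smooth functions of $t<d$ variables, it is
\[
s=\beta\max(\beta,\,d/t).
\]
There are three contributions. All of them concern smoothness at least one, and the risk bounds require a sufficiently fine grid of polynomial size. The upper bounds hold for every fixed number $M$ of components. The lower bounds use Gaussian errors and need $M$ to be large in terms of the tolerance $\varepsilon$.

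First, there is a zero--one law at the dependence range $n^{-1/(2s)}$. Below it, the RDNN criterion, minimized over networks that respect the composition, has risk $o(1/n)$ even for Cauchy-type errors. Above it, no estimator improves on the pointwise mean by any constant factor. For $d=2$, $t=1$ and $\beta=4$, the threshold is $n^{-1/32}$, whereas the existing bound suggests $n^{-1/16}$.

Second, for Gaussian errors with a power-law spectrum, the minimax risk is the noise energy below a critical frequency, whose exponent we identify. This gives the second-order exponent for Mat\'ern fields and the leading constant for log-correlated fields. To our knowledge, neither kind of result was available for deep composition models.

Third, we explain the index. Large compositions can imitate every pattern of wavelength $h$ and amplitude $h^{s+\varepsilon}$. At amplitude $h^{s-\varepsilon}$ or more, all compositions of a given size are simultaneously almost orthogonal to a random pattern of that wavelength. When $s>\theta d/2$, the second fact does not follow from counting parameters, because the class may have far more parameters than the pattern.

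Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 constructs the estimator for power-law spectra. Section 5 is a discussion, and the Appendix contains the proofs.

\section{The model and the robust deep neural network estimator}

\subsection{FDA model}

Let $d\ge2$ and $N=m^d$, and let $X_1,\dots,X_N$ be the points of $\{1/m,\dots,1\}^d$. We observe
\[
Y_{ij}=f_0(X_j)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N.
\]
The error images $\epsilon_1,\dots,\epsilon_n$ are independent and identically distributed. Their law and the grid may depend on $n$. We write $\bar Y$ and $\bar\epsilon$ for the pointwise means, $\langle u,u'\rangle_N=N^{-1}\sum_ju(X_j)u'(X_j)$, and $\|\cdot\|_N$ for the associated norm.

The H\"older norm $\|g\|_{C^\beta}$ is the sum of the suprema of the derivatives of order less than $\beta$ and the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$. Fix $K_0>0$ and a nonempty finite set of types $\mathcal P\subset[1,\infty)\times\{1,\dots,d\}$. The class $\cH_M$ consists of the functions
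\[
f=\sum_{v=1}^Ma_vz_v,\qquad z_v=g_v(y_v),\qquad y_v=\mathbf W_v\,(x,z_1,\dots,z_{v-1})^\top .
\]
Each node $v$ has a type $(\beta_v,t_v)\in\mathcal P$ and a component $g_v:\R^{t_v}\to\R$ with $\|g_v\|_{C^{\beta_v}}\le K_0$. The weights $a_v$ and the entries of $\mathbf W_v$ lie in $[-1,1]$.

This is the hierarchical composition model of \cite{KL}, with linear combinations allowed. For suitable $M$ and $K_0$ it contains every class of \cite{SH,WC} whose layers have types in $\mathcal P$. The functions in $\cH_M$ are uniformly bounded, and $\cH_M\pm\cH_{M'}\subset\cH_{M+M'}$. The class is also invariant under translations of $x$, which can be absorbed into the $g_v$.

\subsection{Robust deep neural network estimator}

Let $\mathcal F_n$ be a finite set of ReLU networks whose Hausdorff distance from $\cH_M$, in the supremum norm on $[0,1]^d$, is at most $n^{-2}$. Such a set is obtained by taking a net of $\cH_M$ and replacing each component by a network. For a convex loss $\rho$, put
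\begin{equation}\label{eq:fhat}
\widehat f=\arg\min_{f\in\mathcal F_n}\frac1{nN}\sum_{i=1}^n\sum_{j=1}^N\rho\{Y_{ij}-f(X_j)\}.
\end{equation}
The criterion is that of \cite{WC}. The networks are constrained here by their closeness to the model instead of by their number of weights.

\section{Theoretical properties}

\subsection{Definitions and notations}

Let $b$ be the least smoothness in $\mathcal P$, and let $\theta=\min_{\mathcal P}2\beta/t$. Define
\[
s=\min_{(\beta,t)\in\mathcal P}s(\beta,t),\qquad
s(\beta,t)=\begin{cases}\beta\max(b,\,d/t),&t<d,\\ \beta,&t=d.\end{cases}
\]
For a given error law, the minimax risk is
\[
\cR_n(M)=\inf_{\widetilde f}\sup_{f_0\in\cH_M}\E\|\widetilde f-f_0\|_N^2 .
\]
A stationary field on $m^{-1}\mathbb Z^d$ has \emph{spectral density} $\varphi$ if its covariance at lag $x$ is $\int_{\mathbb T_m}e^{\mathrm i\omega\cdot x}\varphi(\omega)\,d\omega$, where $\mathbb T_m$ is the torus $[-\pi m,\pi m]^d$. For stationary errors we write
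\[
\cV(\lambda)=\int_{\omega\in\mathbb T_m,\ |\omega|\le\lambda}\varphi(\omega)\,d\omega,\qquad \varsigma^2=\cV(\infty).
\]
The risk of the pointwise mean is then $\varsigma^2/n$.

\subsection{Assumptions}

The quantities $d,\mathcal P,K_0,M$ and a constant $c_0>0$ do not depend on $n$. Each theorem specifies a frequency $\lambda_n$ and uses some of the following conditions.

\begin{description}
\item[(A1)] The grid satisfies $\lambda_n^{b}\,n^{c_0}\le m\le n^{1/c_0}$.
\item[(A2)] The loss $\rho$ is a fixed convex function with bounded right derivative $\psi$. For all $j$, we have $\E\psi(\epsilon_{1j})=0$, and $u\,\E\psi(\epsilon_{1j}+u)\ge c_0u^2$ for $|u|\le c_0$.
\item[(A3)] The restrictions of $\epsilon_1$ to any two sets of pixels at distance greater than $\ell=\ell_n$ are independent.
\item[(A4)] The field $\epsilon_1$ is centered Gaussian with covariance $\Gamma((x-x')/\ell)$, where $\ell=\ell_n\le1$. Here $\Gamma(x)=\int_{\R^d}e^{\mathrm i\omega\cdot x}\gamma(\omega)\,d\omega$ for a fixed integrable $\gamma$ with $c_0(1+|\omega|)^{-1/c_0}\le\gamma(\omega)\le1/c_0$.
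\item[(A5)] The field $\epsilon_1$ is centered, stationary and Gaussian, with spectral density $\varphi\in C^1(\mathbb T_m)$. For a fixed $\alpha\ge0$,
\[
c_0\le(1+|\omega|)^{d+2\alpha}\varphi(\omega)\le1/c_0,\qquad (1+|\omega|)^{d+2\alpha+1}|\nabla\varphi(\omega)|\le1/c_0 .
\]
\end{description}

Assumption (A2) covers the Huber and quantile losses and involves no moments of the errors. Gaussian fields with Wendland covariance \cite{We} satisfy both (A3) and (A4), as well as (A2) for the Huber loss. Assumption (A5) with $\alpha>0$ holds for a sampled Mat\'ern field of smoothness $\alpha$. With $\alpha=0$ and $d=2$, it holds for the first-order conditional autoregression
\begin{equation}\label{eq:car}
\varphi(\omega)=\big\{1+4m^2\sin^2(\omega_1/2m)+4m^2\sin^2(\omega_2/2m)\big\}^{-1}.
\end{equation}

\subsection{The threshold and the minimax risk}

\begin{theorem}\label{th:threshold}
Assume (A1) with $\lambda_n=n^{1/(2s)}$, and let $\varepsilon>0$.

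(a) Assume (A2), and (A3) with $\ell\le n^{-1/(2s)-\varepsilon}$. For every $M$, the estimator \eqref{eq:fhat} satisfies
\[
\sup_{f_0\in\cH_M}\E\|\widehat f-f_0\|_N^2=o(1/n).
\]

(b) Assume (A4) with $\ell\ge n^{-1/(2s)+\varepsilon}$. There is $M_0(\varepsilon)$ such that, for every $M\ge M_0(\varepsilon)$,
\[
\cR_n(M)=(1+o(1))\,\varsigma^2/n .
\]
\end{theorem}

Under a power-law spectrum the errors contain all wavelengths, and the threshold becomes a cutoff frequency.

\begin{theorem}\label{th:risk}
Assume (A5), and (A1) with $\lambda_n=n^{1/\{2\max(s-\alpha,\alpha)\}}$. Let $0<\varepsilon<1$.

(a) For every $M$ and all large $n$, we have $n\cR_n(M)\le\cV(\lambda_n^{1+\varepsilon})$.

(b) There is $M_0(\varepsilon)$ such that, for every $M\ge M_0(\varepsilon)$ and all large $n$, we have $n\cR_n(M)\ge\cV(\lambda_n^{1-\varepsilon})$.
\end{theorem}

If $\alpha>0$, then $\varsigma^2-\cV(\lambda)\asymp\lambda^{-2\alpha}$ for $1\le\lambda\le m$. For \eqref{eq:car}, we have $\cV(\lambda)\sim2\pi\log\lambda$ when $1\ll\lambda\ll m$. The theorem therefore gives the following.

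\begin{corollary}
Under the assumptions of Theorem \ref{th:risk}, let $\varepsilon>0$, let $M$ be large in terms of $\varepsilon$, and let $n$ be large. If $\alpha>0$, then
\[
\frac{\varsigma^2}{n}-n^{-\kappa+\varepsilon}\le\cR_n(M)\le\frac{\varsigma^2}{n}-n^{-\kappa-\varepsilon},\qquad
\kappa=\begin{cases}s/(s-\alpha),&s\ge2\alpha,\\2,&s<2\alpha.\end{cases}
\]
For the errors \eqref{eq:car},
\[
\Big|\frac{n}{\log n}\,\cR_n(M)-\frac{\pi}{s}\Big|\le\varepsilon .
\]
\end{corollary}

No analysis that sees the class only through $\theta$ can give these results. The single type $(\theta d/2,d)$ has the same $\theta$ as $\mathcal P$, but its index is $\theta d/2$.

The theorems rest on two properties of compositions. The first yields the lower bounds.

\begin{proposition}\label{pr:imitate}
For every $\varepsilon>0$ there is $M$ with the following property. For all small $\eta>0$, every $u:\R^d\to\R$ with $\|u\|_{C^s}\le\eta^\varepsilon$ is within $\eta$ of an element of $\cH_M$, uniformly on $[0,1]^d$.
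\end{proposition}

For the second, let $\Omega$ be the set of grid points whose first coordinate is at most a given multiple of $1/m$ in $[1/2,1]$. Write $\langle u,u'\rangle_\Omega=N^{-1}\sum_{x\in\Omega}u(x)u'(x)$, and define the seminorm
\[
\Xi_{M,\eta}(\zeta)=\sup_{D\in\cH_M}\frac{|\langle\zeta,D\rangle_\Omega|}{\|D\|_\Omega+\eta}.
\]

\begin{proposition}\label{pr:orth}
Fix $M$ and $\iota>0$. Let $h\le\eta^{1/s+\iota}$ and $m\ge h^{-b}$. Let $\zeta$ be a centered Gaussian field on $\Omega$ such that, for all $x,x'$ and $u$,
\begin{equation}\label{eq:cov}
|\E\zeta(x)\zeta(x')|\le\sigma^2\min\Big(1,\frac h{|x-x'|}\Big),\qquad
\E\langle\zeta,u\rangle_\Omega^2\le\sigma^2h^d\|u\|_\Omega^2 .
\end{equation}
Then $\E\,\Xi_{M,\eta}(\zeta)^2=o(\sigma^2)$ as $\eta\to0$, uniformly in $h,m,\Omega$ and $\zeta$.
\end{proposition}

The proof of Proposition \ref{pr:imitate} uses the staircase functions of Whitney \cite{Wh} and Kolmogorov \cite{Ko}. It localizes them by perturbing the inner function, a device found in \cite{JLT}. The passage to risk bounds uses Gaussian priors in the manner of Pinsker \cite{Pi}; see \cite{GL} for second-order minimax theory in a classical setting.

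Proposition \ref{pr:orth} goes beyond the parameter count of Vitushkin \cite{Vi,KT}. We construct finite sets of well separated points on which every fine-scale component sees few essentially different inputs. The induction is modeled on the polynomial exhaustion technique of Bergelson \cite{Be} and its nilpotent form \cite{Le}.

\section{Implementation}\label{sec:impl}

We describe an estimator that attains Theorem \ref{th:risk}(a). It assumes that $\cH_M$ and $\alpha$ are known. If $s<2\alpha$, it is $(1-a/n)\bar Y$ for a small constant $a>0$.

Suppose that $s\ge2\alpha$. Fix integers $k\ge\alpha+d/2$ and $L>k$. Let $\Pi$ be the orthogonal projection of $\R^L$ onto the complement of the polynomial sequences of degree less than $k$. Let $h$ be the least multiple of $1/m$ with $h\ge\lambda_n^{-1-\varepsilon}$, and let $\Omega$ consist of the grid points with first coordinate at most $1-Lh$. Define the filter
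\[
(Au)(x)=L^{-1/2}\,\Pi\big(u(x+lhe_1)\big)_{l=0}^{L-1},\qquad x\in\Omega .
\]
Its values are vectors, and we sum over their coordinates in $\|\cdot\|_\Omega$. Each pixel is used at most $L$ times, so $\|Au\|_\Omega\le\|u\|_N$. The estimator is
\begin{equation}\label{eq:fcheck}
\check f=\bar Y-A^*A(\bar Y-\widetilde f),\qquad
\widetilde f=\arg\min_{f\in\mathcal F_n}\|A(\bar Y-f)\|_\Omega .
\end{equation}
It keeps the long wavelengths of the pointwise mean and uses the network to correct the short ones. We take $L=k+1$ if $\alpha>0$, and a large constant $L$ if $\alpha=0$.

\section{Discussion}

For large composition models on fine grids, the point at which structure starts to help is set by $s$. When $\beta>d/t$, a composition of $\beta$-smooth functions of $t<d$ variables behaves in this respect like a general function of smoothness $\beta^2$.

The lower bounds do not cover small architectures, such as a single generalized additive model. Theorem \ref{th:threshold}(a) gives no rate within $o(1/n)$, because our point configurations grow very quickly with the required accuracy. Theorem \ref{th:risk} is restricted to Gaussian fields without an added white noise term. Finally, the estimators are global minimizers, and we make no claim about computing them.

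\appendix
\section{Appendix}

Constants $c,C$ may change from line to line and do not depend on $n$ or $\eta$.

\subsection{Proof of Proposition \ref{pr:imitate}}

If the minimum defining $s$ is attained with $t=d$, then $u$ is itself an admissible component. Otherwise $s=\beta\max(b,d/t)$ for some $(\beta,t)\in\mathcal P$ with $t<d$. We use outer nodes of this type and univariate inner nodes of smoothness $b$.

\medskip\noindent\emph{Step 1: arbitrary patterns at one scale.}
Fix integers $I,r\ge1$ and a smooth function $\phi$ supported in $[-r,r]$. Let $B$ be a large integer and $h=B^{-I}$. We claim that there are $M$ and $c$, independent of $B$, such that $\cH_M$ contains
\begin{equation}\label{eq:spline}
\sum_{k\in\mathbb Z^d}c_k\prod_{i=1}^d\phi(x_i/h-k_i)\qquad\text{whenever}\quad\sup_k|c_k|\le cB^{-(d+2)\beta}h^s .
\end{equation}

Only the indices with $-r\le k_i\le B^I+r$ matter. Put $q_{ij}=\lfloor k_iB^{j-I}\rfloor$ for $0\le j\le I$. The digits $q_{ij}\bmod B$ determine $k$. Split the indices into boundedly many classes according to the residues of all the $q_{ij}$ modulo $2r+2$. Each class is a product set, and it suffices to treat one class.

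The support of $\phi(\cdot/h-k_i)$ lies in $B^{-j}[q_{ij}-r,q_{ij}+r+1]$. Within a class, different values of $q_{ij}$ give intervals at distance at least $B^{-j}$. Hence there is a smooth function $A_{ij}$ that equals $q_{ij}\bmod B$ on each of these intervals and has $\|A_{ij}\|_{C^b}\le CB^{1+jb}$. With $l=l(i,j)=jd+i-1$, define
\[
H(x)=c_1B^{-2}h^{(b-d/t)_+}\sum_{i,j}B^{-\lfloor l/t\rfloor}A_{ij}(x_i)\,e_{1+(l\bmod t)}\in\R^t .
\]
Since $\lfloor l/t\rfloor\ge jd/t-1$, each term is an admissible inner node when $c_1$ is small.

On the support of the $k$th product in \eqref{eq:spline}, the map $H$ has a constant value $H_k$. The digits occupy distinct places in base $B$. So the points $H_k$ are $4\delta$-separated, where
\[
4\delta=c_1B^{-d-2}h^{\max(b,d/t)} .
\]
Let $\chi_i(x_i)=c_2\delta\sum_{k_i}\phi(x_i/h-k_i)$, with the sum over the values of $k_i$ in the class. For small $c_2$ these are admissible inner nodes, because $\delta\le h^b$, and they satisfy $\sum_i|\chi_i|\le\delta$.

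Choose a smooth $\Theta:\R^t\to\R$ with $\Theta(y)=y_1^d$ for $|y|\le1$ and $\Theta(y)=0$ for $|y|\ge2$. Put
\[
G(y)=\frac1{d!\,c_2^d}\sum_kc_k\,\Theta\{(y-H_k)/\delta\}.
\]
Then $\|G\|_{C^\beta}\le K_0$ if $\sup_k|c_k|\le c\delta^\beta$. Consider the composition
\[
\sum_{S\subset\{1,\dots,d\}}(-1)^{d-|S|}\,G\Big(H(x)+e_1\sum_{i\in S}\chi_i(x_i)\Big).
\]
It vanishes if some $\chi_i(x_i)$ is zero. Otherwise $x$ lies in the support of exactly one product, say the $k$th, and $H(x)=H_k$. The identity $\sum_S(-1)^{d-|S|}(\sum_{i\in S}a_i)^d=d!\prod_ia_i$ then shows that its value is $c_k\prod_i\phi(x_i/h-k_i)$. This proves the claim.

\medskip\noindent\emph{Step 2: finitely many scales.}
Fix a large integer $J$ and put $B=\lceil\eta^{-2/J}\rceil$. Choose $\phi$ so that $\sum_kp(k)\phi(x-k)=p(x)$ for all polynomials $p$ of degree less than $J$. One obtains such a $\phi$ by blending Lagrange interpolants with a smooth, translation invariant partition of unity.

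Let $\bar u_j$ be the convolution of $u$ with a smooth kernel of width $B^{-j}$ whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Put $u_0=\bar u_0$ and $u_j=\bar u_j-\bar u_{j-1}$ for $1\le j\le J$. Then
\[
\|u-\bar u_J\|_\infty\le CB^{-J},\qquad \|u_j\|_\infty\le C\eta^\varepsilon B^{(1-j)s},\qquad \max_{|a|=J}\|\partial^au_j\|_\infty\le CB^{jJ}.
\]
With $h=B^{-j-1}$ and $c_k=u_j(hk)$, the sum \eqref{eq:spline} is within $Ch^JB^{jJ}=CB^{-J}$ of $u_j$. Its coefficients are at most $C\eta^\varepsilon B^{2s}h^s$. They are admissible for small $\eta$ if $J\varepsilon>2\{2s+(d+2)\beta\}$. Adding the $J+1$ sums gives a composition of bounded size within $CB^{-J}\le\eta$ of $u$. \qed

\subsection{Separated points with few distinct images}

\begin{lemma}\label{le:config}
Fix integers $K\ge2$ and $J,M,\Delta\ge1$. There are an integer $T\ge1$ and constants $c,C>0$ with the following property. Let $p_1,\dots,p_M:\R^d\to\R^{d-1}$ be polynomial maps whose degrees and coefficients are bounded by $\Delta$, and let $0<\tau\le c$. Then there are diffeomorphisms $w_a$ of $\R^d$, indexed by $a\in\{1,\dots,K\}^T$, and a set $E\subset(0,1)^d$ of measure at least $1-1/K$, such that:
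\begin{itemize}
\item[(i)] $w_a-\id$ and its derivative are bounded by $C\tau$.
\item[(ii)] For $x\in E$, the $K^T$ points $w_a(x)$ lie in $(0,1)^d$ and are $c\tau$-separated.
\item[(iii)] For each $v$, the indices can be partitioned into groups of size $K$ so that $|p_v\circ w_a-p_v\circ w_{a'}|\le C\tau^J$ on $E$ whenever $a$ and $a'$ are in the same group.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Flows.} The matrix $Dp_v$ has more columns than rows. By Cramer's rule there is a nonzero polynomial vector field $V_v$ of bounded degree with $Dp_v\,V_v=0$. Normalize it by $\max_{[0,1]^d}|V_v|=1$.

For polynomials of bounded degree with maximum modulus one on the cube, the measure of the set where the modulus is below $u$ tends to zero uniformly as $u\to0$ \cite{BG}. Applying this to $|V_v|^2$, we find $\kappa_1>0$ and a set $E$ of the required measure, at distance at least $\kappa_1$ from the boundary, on which $|V_v|\ge\kappa_1$ for all $v$.

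Multiply $V_v$ by a fixed smooth, compactly supported function equal to one on $[-1,2]^d$, and let $\Phi_v^r$ be the resulting flow at time $r$. Then $p_v\circ\Phi_v^r=p_v$. Below, $O(\tau^j)$ denotes a map which, together with each of its derivatives, is bounded by a constant times $\tau^j$. The constant may depend on the order of the derivative and on the number of steps already taken.

\emph{Steps.} Put $\kappa_2=\kappa_1/(4K)$. At step $i$ we choose an index $v_i$ and a diffeomorphism $\gamma_i=\id+O(\tau)$, and set
\[
S_{i,k}=\gamma_i^{-1}\circ\Phi_{v_i}^{k\tau\kappa_2^i}\circ\gamma_i,\qquad k=1,\dots,K .
\]
A word $a=(a_1,\dots,a_i)$ defines the map $w_a=S_{1,a_1}\circ\dots\circ S_{i,a_i}$, and the empty word defines $\id$. Whatever the choices, after $T$ steps we have
\[
w_a=\id+\tau\sum_{i=1}^Ta_i\kappa_2^iV_{v_i}+O(\tau^2).
\]
This gives (i). If $a$ and $a'$ first differ at place $i$, then on $E$
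\[
|w_a-w_{a'}|\ge\tau\kappa_2^i\Big(\kappa_1-\frac{K\kappa_2}{1-\kappa_2}\Big)-C\tau^2\ge c\tau ,
\]
which gives (ii).

Call a word $a$ \emph{settled} for $v$ if $p_v\circ w_{ak}-p_v\circ w_a=O(\tau^J)$ for all its one-letter extensions $ak$. Suppose that every final word has a settled proper prefix. Take its shortest such prefix, and group it with the words that differ from it only in the next letter. This partition satisfies (iii), since the remaining letters contribute a common map on the right. It is therefore enough to produce settled prefixes for $v=1,\dots,M$ in turn.

\emph{Representatives.} Fix $v$, use $v_i=v$ in the following steps, and omit $v$ from the notation. We attach to each word a diffeomorphism $\widetilde w_a=\id+O(\tau)$ with $p\circ\widetilde w_a=p\circ w_a$. Initially $\widetilde w_a=w_a$. At step $i$ we set
\[
\widetilde w_{ak}=\Phi^{-r}\circ\widetilde w_a\circ S_{i,k},\qquad r=k\tau\kappa_2^i .
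\]
The key estimate is
\begin{equation}\label{eq:comm}
\widetilde w_a=\gamma_i+O(\tau^j)\quad\Longrightarrow\quad\widetilde w_{ak}=\widetilde w_a+O(\tau^{j+1}).
\end{equation}
To prove it, put $F=\widetilde w_a\circ\gamma_i^{-1}=\id+O(\tau^j)$. Then $\widetilde w_{ak}=\Phi^{-r}\circ F\circ\Phi^r\circ\gamma_i$, and
\[
\frac{d}{dr}\big(\Phi^{-r}\circ F\circ\Phi^r\big)=\big\{(D\Phi^{-r}\circ F)\,(DF\,V-V\circ F)\big\}\circ\Phi^r=O(\tau^j).
\]
Integrating over a time of order $\tau$ gives \eqref{eq:comm}.

\emph{Induction.} We prove the following statement for $j=J,J-1,\dots,1$.

\begin{quote}
Let $U$ be a set of current words with $\widetilde w_a=\gamma+O(\tau^j)$ for all $a\in U$, where $\gamma=\id+O(\tau)$ is a diffeomorphism. There is a sequence of further steps, all with $\gamma_i=\gamma+O(\tau^j)$, after which every extension of a word in $U$ has a settled proper prefix. The number of steps depends only on $|U|,j,J$ and $K$.
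\end{quote}

For $j=J$, one step with $\gamma_i=\gamma$ settles every word in $U$, by \eqref{eq:comm}.

For $j<J$, treat the words $a\in U$ one after another. When the turn of $a$ comes, all steps taken for the earlier words have used $\gamma_i=\gamma+O(\tau^j)$. Repeated use of \eqref{eq:comm} shows that all current extensions of $a$ have representatives $\widetilde w_a+O(\tau^{j+1})$. Apply the statement for $j+1$ to these extensions, with $\widetilde w_a$ in place of $\gamma$. The new steps use $\gamma_i=\widetilde w_a+O(\tau^{j+1})=\gamma+O(\tau^j)$, as required.

Finally, apply the statement with $j=1$, with $\gamma=\id$, and with $U$ the set of all current words.
\end{proof}

\subsection{Proof of Proposition \ref{pr:orth}}

Fix a large integer $K$. In this proof $C$ does not depend on $K$, and $o(1)$ refers to $\eta\to0$ with $K$ fixed. Put
\[
R=\eta^{1/s+\iota/3},\qquad\tau=\eta^{\iota/3},\qquad\varrho=R^s .
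\]
Then $\varrho=o(\eta)$, $h=o(\tau R)$ and $1/m\le\min(h,R^b)$. Choose $J$ so that $\tau^J=o(R^b)$.

Let $[x]$ be the grid point obtained by rounding each coordinate of $x$ upwards. We identify $\Omega$ with a box and extend functions on the grid to it through $x\mapsto[x]$. Then $\langle\cdot,\cdot\rangle_\Omega$ is the Lebesgue inner product.

\medskip\noindent\emph{Step 1: a net.}
Call a node of type $(\beta,t)$ \emph{fine} if $\beta d/t<s$, and \emph{coarse} otherwise. By the definition of $s$, a fine node has $t<d$ and $s\le b\beta$.

On a bounded domain, a H\"older ball of type $(\beta,t)$ has a $u$-net in the supremum norm of logarithmic size at most $Cu^{-t/\beta}$ \cite{KT}. Approximate the weights and the coarse components to accuracy $\varrho$, and the fine components to accuracy $\varrho^{1/b}$. This gives a set $\mathcal N$ of admissible compositions with
\[
\log|\mathcal N|\le CR^{-d}.
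\]
Let $\bar D\in\mathcal N$ be the approximation of $D\in\cH_M$, with components $\bar g_v$ and inputs $\bar y_v$. All components are Lipschitz, so $\|y_v-\bar y_v\|_\infty\le C\varrho^{1/b}$. The maps $\bar y_v$ have bounded $C^b$ norms on $[0,1]^d$.

\medskip\noindent\emph{Step 2: few parameters on each configuration.}
Fix $\bar D$. Tile $\Omega$ by cubes of side $R$, leaving out a set of measure at most $CR$. On each cube, $\bar y_v$ is within $CR^b$ of its Taylor polynomial $p_v$ of degree less than $b$. Rescale the cube to unit size and apply Lemma \ref{le:config} to the $p_v$ of the fine nodes, padded with zeros. Use the zero map for the coarse nodes.

After scaling back, we have a set $E\subset\Omega$ with $|\Omega\setminus E|\le2/K$. To each $x\in E$ belong $K^T$ grid points $x_a=[w_a(x)]$. Their mutual distances are at least a $K$-dependent constant times $\tau R$. By \eqref{eq:cov}, the covariance matrix of $(\zeta(x_a))_a$ has norm at most $2\sigma^2$ when $\eta$ is small. Write $\langle\cdot,\cdot\rangle_x$ for the inner product that averages over these points.

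Define a vector $P(\vartheta)\in\R^{K^T}$ by evaluating $\bar D$ at each $x_a$ after the following changes.
\begin{itemize}
\item At a coarse node, replace $\bar g_v$ by its Taylor polynomial at $\bar y_v(x_a)$ of degree less than $\beta_v$.
\item At a fine node, replace $\bar g_v$ by a free polynomial of degree less than $\beta_v$. Use the same polynomial for all $a$ in one group of Lemma \ref{le:config}(iii).
\item Multiply the output by a free scalar.
\end{itemize}
The vector $\vartheta$ of free coefficients has at most $CK^{T-1}$ entries. The coordinates of $P$ are polynomials in $\vartheta$ of degree at most $C$.

Let $D$ be any composition with approximation $\bar D$. We claim that, for some $\vartheta$,
\begin{equation}\label{eq:local}
\max_a|D(x_a)-P_a(\vartheta)|\le C\varrho .
\end{equation}
At a coarse node, the Taylor polynomial differs from $g_v$ at the true input $y_v(x_a)$ by at most $\varrho+C\varrho^{\beta_v/b}\le C\varrho$. At a fine node, the true inputs within one group form a set of diameter at most
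\[
C(\varrho^{1/b}+R^b+1/m)+o(R^b)\le C\varrho^{1/\beta_v},
\]
where we used $s\le b\beta_v$. One Taylor polynomial of $g_v$ therefore has error at most $C\varrho$ on the whole group. All these Taylor polynomials are uniformly Lipschitz on bounded sets, so \eqref{eq:local} follows by induction over the nodes.

\medskip\noindent\emph{Step 3: the noise on one configuration.}
Put
\[
\xi_x=\sup\{|\langle\zeta,P(\vartheta)\rangle_x|:\ \|P(\vartheta)\|_x\le1\}.
\]
We use the following form of Warren's theorem \cite{Wa,GJ}. If $p\ge k$, then $p$ real polynomials of degree at most $\Delta$ in $k$ variables realize at most $(8e\Delta p/k)^k$ sign vectors in $\{-,0,+\}^p$.

For $P=P(\vartheta)$ with $\|P\|_x\le1$, clip the coordinates to $[-K,K]$ and round them towards zero to multiples of $1/K$. The resulting vector $P'$ is determined by the signs of $P_a(\vartheta)-j/K$ for $|j|\le K^2$. Hence it takes at most $\exp(CK^{T-1}\log K)$ values. Each $\langle\zeta,P'\rangle_x$ is centered Gaussian with variance at most $2\sigma^2K^{-T}$.

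At most a fraction $K^{-2}$ of the coordinates are clipped. By H\"older's inequality,
\[
|\langle\zeta,P-P'\rangle_x|\le K^{-1}\|\zeta\|_x+K^{-1/2}\Big(K^{-T}\sum_a\zeta(x_a)^4\Big)^{1/4}.
\]
The bound for a maximum of Gaussian variables now gives
\begin{equation}\label{eq:xi}
\E\xi_x^2\le C\sigma^2K^{-1}\log K .
\end{equation}
This bound does not involve the precision $\varrho$, which is why configurations of bounded size suffice.

\medskip\noindent\emph{Step 4: averaging.}
Let $\mu$ be the average over $a$ of the densities of the images under $w_a$ of Lebesgue measure on $E$. Each $w_a$ maps the part of $E$ in a cube into that cube, with Jacobian $1+o(1)$. Thus $0\le\mu\le1+o(1)$ and $\int\mu=|E|$. For small $\eta$ it follows that $|1-\mu|\le1$ and $\int_\Omega|1-\mu|\le3/K$. Therefore
\[
\Big|\int_\Omega\zeta D(1-\mu)\Big|\le(3/K)^{1/4}\|\zeta\|_{L^4(\Omega)}\|D\|_\Omega .
\]
The range of $P$ is a cone, so \eqref{eq:local} gives $|\langle\zeta,D\rangle_x|\le\xi_x\|D\|_x+C\varrho\|\zeta\|_x$. With $S_{\bar D}(\zeta)=(\int_E\xi_x^2\,dx)^{1/2}$, we obtain
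\[
\Big|\int_\Omega\zeta D\mu\Big|=\Big|\int_E\langle\zeta,D\rangle_x\,dx\Big|\le\sqrt2\,S_{\bar D}(\zeta)\|D\|_\Omega+C\varrho\|\zeta\|_\Omega .
\]
The functional $S_{\bar D}$ is a seminorm bounded by $\sqrt2\|\cdot\|_\Omega$. By Gaussian concentration for Lipschitz functions and the second part of \eqref{eq:cov}, the variable $S_{\bar D}-\E S_{\bar D}$ is sub-Gaussian with variance proxy $2\sigma^2h^d$. Together with \eqref{eq:xi}, this yields
\[
\E\max_{\bar D\in\mathcal N}S_{\bar D}^2\le C\sigma^2\{K^{-1}\log K+(h/R)^d\}.
\]
Since $h=o(R)$ and $\varrho=o(\eta)$, we conclude that
\[
\E\,\Xi_{M,\eta}(\zeta)^2\le\sigma^2\{CK^{-1/2}+o(1)\}.
\]
As $K$ is arbitrary, the proof is complete. \qed

\subsection{Proofs of the lower bounds}

\begin{lemma}\label{le:bayes}
Fix $A_0,\iota>0$ and let $m\le n^{A_0}$. Suppose that the errors are centered, stationary and Gaussian, with spectral density at least $\varphi_0$, where $\varphi_0\ge n^{-A_0}$ on $\mathbb T_m$. There is $M$ such that, for all large $n$ and all $1\le\lambda\le\min(m,n)$,
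\[
n\cR_n(M)\ge\int_{|\omega|\le\lambda}\big\{\varphi_0-n^{\iota-1}(1+|\omega|)^{2s+d}\varphi_0^2\big\}\,d\omega-n^{-2}.
\]
\end{lemma}

\begin{proof}
Put $\iota'=\iota/7$. Let $U$ be the Mat\'ern field on $\R^d$ with spectral density $(1+|\omega|^2)^{-s-\iota'-d/2}$. Its paths are locally in $C^{s'}$ for every $s'<s+\iota'$ \cite{VZ}, and by Fernique's theorem their local $C^s$ norms have all moments. Take $u=n^{-2\iota'}U$ as a prior for $f_0$. Its spectral density on the lattice satisfies $S(\omega)\ge cn^{-4\iota'}(1+|\omega|)^{-2s-2\iota'-d}$.

The mean $\bar Y$ is sufficient, and observing it on the whole lattice can only reduce the Bayes risk. If $\varphi$ is the spectral density of the errors, the Wiener filter formula bounds the Bayes risk from below by
\[
\int_{\mathbb T_m}\frac{S\varphi/n}{S+\varphi/n}\ge\frac1n\int_{|\omega|\le\lambda}\Big(\varphi_0-\frac{\varphi_0^2}{nS}\Big).
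\]
For $|\omega|\le n$ and large $n$, we have $1/S\le n^\iota(1+|\omega|)^{2s+d}$.

It remains to transfer this bound to $\cH_M$. Outside an event of probability $O(n^{-10})$, the restriction of $u$ to the cube has an extension of $C^s$ norm at most $n^{-\iota'}$. Given any $A_1$, Proposition \ref{pr:imitate} provides $M$ such that each such $u$ is within $n^{-A_1}$ of some $f_u\in\cH_M$.

The covariance matrix of $\epsilon_1$ has least eigenvalue at least $n^{-A_0}$. So the Kullback--Leibler divergence between the data laws under $u$ and $f_u$ is at most $n^{1+A_0-2A_1}N$. For large $A_1$, their total variation distance is at most $n^{-5}$.

We may restrict attention to estimators bounded by $MK_0$. For such an estimator, the risks at $u$ and at $f_u$ differ by $O(n^{-5})$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(n^{-5})$ to its average risk under the prior. Hence the Bayes risk is at most $\cR_n(M)+O(n^{-5})$.
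\end{proof}

Since $\cR_n(M)$ increases with $M$, each of the following bounds persists for larger $M$.

\begin{proof}[Proof of Theorem \ref{th:threshold}(b)]
The pointwise mean gives $n\cR_n(M)\le\varsigma^2=\int\gamma$. Apply Lemma \ref{le:bayes} with $\varphi_0(\omega)=\ell^d\gamma(\ell\omega)$, $\iota=s\varepsilon$ and $\lambda=r/\ell$, where $r\ge1$ is fixed. The resulting $M$ does not depend on $r$, and
\[
n\cR_n(M)\ge\int_{|\omega|\le r}\gamma-C_r\,n^{\iota-1}\ell^{-2s}-n^{-2}.
\]
The middle term is at most $C_rn^{-s\varepsilon}$. Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:risk}(b)]
Apply Lemma \ref{le:bayes} with $\varphi_0=\varphi$, $\iota=\varepsilon/4$ and $\lambda=\lambda_n^{1-\varepsilon/2}$. Since $(2s-4\alpha)_++2\alpha=2\max(s-\alpha,\alpha)$, the subtracted integral is at most
\[
Cn^{\iota-1}\lambda^{(2s-4\alpha)_+}\log\lambda=C\lambda^{-2\alpha}n^{-\varepsilon/4}\log\lambda .
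\]
Also $\lambda^{-2\alpha}\ge1/n$. Thus $n\cR_n(M)\ge\cV(\lambda)-o(\lambda^{-2\alpha})$. By (A5), we have $\cV(\lambda)-\cV(\lambda/2)\ge c\lambda^{-2\alpha}$. So, for large $n$, the bound is at least $\cV(\lambda/2)\ge\cV(\lambda_n^{1-\varepsilon})$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{th:threshold}(a)]
Decrease $\varepsilon$ so that $b\varepsilon\le c_0$. Put $\eta=n^{-1/2}$ and $h=n^{-1/(2s)-\varepsilon}$, so that $\ell\le h$ and $m\ge h^{-b}$. Let $\Omega$ be the whole grid, and write $\Xi=\Xi_{2M,\eta}$ and $\zeta=n^{-1}\sum_i\psi(\epsilon_i)$.

Partition the domain into cubes $Q$ of side $2h$, and give them $2^d$ colors according to parity. For the cubes of one color, the fields $Z_{iQ}=n^{-1}\psi(\epsilon_i)\mathbf 1_Q$ are independent and centered. Symmetrization and Jensen's inequality give
\[
\E\,\Xi\Big(\sum_{i,Q}Z_{iQ}\Big)^2\le2\pi\,\E\,\Xi\Big(\sum_{i,Q}g_{iQ}Z_{iQ}\Big)^2,
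\]
where the $g_{iQ}$ are independent standard normal variables. Given the errors, the last field is Gaussian. It satisfies \eqref{eq:cov} with $\sigma^2=C/n$, because $\psi$ is bounded and different cubes are uncorrelated. Proposition \ref{pr:orth}, applied to each color, gives $\E\,\Xi(\zeta)^2=o(1/n)$.

The criterion in \eqref{eq:fhat} at $f_0+D$, minus its value at $f_0$, equals
\[
-\langle\zeta,D\rangle_N+\frac1N\sum_j\int_0^{D(X_j)}\Psi_j(u)\,du,\qquad
\Psi_j(u)=\frac1n\sum_i\{\psi(\epsilon_{ij})-\psi(\epsilon_{ij}-u)\}.
\]
The function $\Psi_j$ is nondecreasing. Its summands are bounded and have the sign of $u$. By (A2) and the multiplicative Chernoff bound,
\[
\mathbb P\{|\Psi_j(u)|<c_0|u|/2\}\le e^{-cn|u|},\qquad|u|\le c_0 .
\]
Take a union bound over $j$ and over the numbers $u=\pm c_02^{-k}$ with $|u|\ge n^{-3/4}$. Outside an event of probability $o(1/n)$, monotonicity then shows that each integral is at least $cD(X_j)^2-Cn^{-3/2}$, for all $D\in\cH_{2M}$.

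Choose $f\in\cH_M$ within $n^{-2}$ of $\widehat f$, and put $D=f-f_0$. The loss is Lipschitz, and $\mathcal F_n$ contains a network within $n^{-2}$ of $f_0$. So the above difference of criteria is at most $Cn^{-2}$. Outside the exceptional event,
\[
c\|D\|_N^2\le\Xi(\zeta)(\|D\|_N+\eta)+Cn^{-3/2},
\]
and hence $\|D\|_N^2\le C\{\Xi(\zeta)^2+\eta\,\Xi(\zeta)+n^{-3/2}\}$. Since $D$ is bounded, taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:risk}(a)]
It suffices to prove the bound with $2\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$.

Suppose first that $s<2\alpha$. For small $a$, the estimator $(1-a/n)\bar Y$ has risk at most
\[
(1-a/n)^2\varsigma^2/n+Ca^2/n^2\le\varsigma^2/n-c/n^2 .
\]
This suffices, because $\varsigma^2-\cV(\lambda_n^{1+2\varepsilon})\le Cn^{-1-2\varepsilon}$.

Now let $s\ge2\alpha$, and use \eqref{eq:fcheck}. Put $D=\widetilde f-f_0$ and $r=A\bar\epsilon-AD$. Since $A^*$ is a contraction,
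\begin{align}
\|\check f-f_0\|_N^2&\le\|\bar\epsilon\|_N^2-2\langle A\bar\epsilon,r\rangle_\Omega+\|r\|_\Omega^2\notag\\
&=\|\bar\epsilon\|_N^2-\|A\bar\epsilon\|_\Omega^2+\|AD\|_\Omega^2 .\label{eq:split}
\end{align}

\emph{The last term of \eqref{eq:split}.} Set $\eta=h^\alpha n^{-1/2}$. Let $\sigma^2=C\eta^2$ if $\alpha>0$, and $\sigma^2=Cn^{-1}\log m$ if $\alpha=0$. Each coordinate of $A\bar\epsilon$ is a stationary Gaussian field. The filter annihilates polynomials of degree less than $k$. So, by (A5), the spectral density $\varphi_1$ of that coordinate satisfies
\begin{align*}
\varphi_1(\omega)&\le Cn^{-1}\min(1,h|\omega|)^{2k}(1+|\omega|)^{-d-2\alpha},\\
|\nabla\varphi_1(\omega)|&\le Cn^{-1}h\min(1,h|\omega|)^{2k-1}(1+|\omega|)^{-d-2\alpha}.
\end{align*}
As $2k\ge d+2\alpha$, it follows that $\int\varphi_1\le\sigma^2$, $\int|\nabla\varphi_1|\le h\sigma^2$ and $(2\pi)^d\sup\varphi_1\le\sigma^2h^d$. Integration by parts on the torus gives the first part of \eqref{eq:cov}, and Parseval's identity gives the second.

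We have $h\asymp\lambda_n^{-1-\varepsilon}$ and $\eta^{1/s}\asymp\lambda_n^{-1-\varepsilon\alpha/s}$. Hence $h\le\eta^{1/s+\iota}$ for some $\iota>0$. For small $\varepsilon$ we also have $m\ge h^{-b}$ and $n^{-2}=o(\eta)$.

Each coordinate of $AD$ is within $Cn^{-2}$ of an element of $\cH_{2LM}$, since it is a combination of $L$ translates of $D$. The definition of $\widetilde f$ and Proposition \ref{pr:orth} therefore give
\begin{align*}
\|AD\|_\Omega^2&\le2\langle A\bar\epsilon,AD\rangle_\Omega+2n^{-2}\|A\bar\epsilon\|_\Omega+n^{-4}\\
&\le\Xi'\,(\|AD\|_\Omega+\eta)+Cn^{-2}\|A\bar\epsilon\|_\Omega+n^{-4},
\end{align*}
where $\Xi'$ depends only on the errors and $\E(\Xi')^2=o(\sigma^2)$. Thus $\E\|AD\|_\Omega^2=o(\sigma^2)$, uniformly in $f_0$.

\emph{The other terms.} Let $q(u)=L^{-1}|(I-\Pi)(e^{\mathrm ilu})_{l=0}^{L-1}|^2$. This function is $2\pi$-periodic, takes values in $[0,1]$, and has mean $k/L$. Moreover,
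\[
n\,\E\|A\bar\epsilon\|_\Omega^2=(1-Lh)\int_{\mathbb T_m}\{1-q(h\omega_1)\}\varphi(\omega)\,d\omega .
\]

If $\alpha>0$, then $L=k+1$, and $1-q(u)$ is a positive multiple of $|1-e^{\mathrm iu}|^{2k}$. Integrating over the region where $1\le h\omega_1\le2$ and $|\omega|\le3/h$ shows that the last display is at least $ch^{2\alpha}$. By \eqref{eq:split},
\[
n\,\E\|\check f-f_0\|_N^2\le\varsigma^2-\{c-o(1)\}h^{2\alpha}\le\cV(\lambda_n^{1+2\varepsilon})
\]
for large $n$.

If $\alpha=0$, each dyadic shell in the region $|\omega|>1/h$ contributes at most $C_1k/L$ to $\int q(h\omega_1)\varphi$, where $C_1$ does not depend on $L$. There are $O(\log n)$ such shells, and $Lh\varsigma^2\to0$. By \eqref{eq:split},
\[
n\,\E\|\check f-f_0\|_N^2\le\cV(\lambda_n^{1+\varepsilon})+\{C_2k/L+o(1)\}\log n ,
\]
with $C_2$ independent of $L$. Finally, (A5) gives $\cV(\lambda_n^{1+2\varepsilon})-\cV(\lambda_n^{1+\varepsilon})\ge c\varepsilon\log n$. A sufficiently large $L$ completes the proof.
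\end{proof}

\begin{thebibliography}{99}
\bibitem{BK} B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.}, 47:2261--2285, 2019.
\bibitem{Be} V. Bergelson. Weakly mixing PET. \emph{Ergodic Theory Dynam. Systems}, 7:337--349, 1987.
\bibitem{BG} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 37:344--355, 1973.
\bibitem{CY} T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.}, 39:2330--2355, 2011.
\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.
\bibitem{GL} G. K. Golubev and B. Y. Levit. On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.}, 5:1--31, 1996.
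\bibitem{JLT} A. Juditsky, O. Lepski and A. Tsybakov. Nonparametric estimation of composite functions. \emph{Ann. Statist.}, 37:1360--1404, 2009.
\bibitem{KNC} I. Kalogridis, S. Nagy and M. Cavazzutti. Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467, 2026.
\bibitem{KV} I. Kalogridis and S. Van Aelst. Robust optimal estimation of location from discretely sampled functional data. \emph{Scand. J. Statist.}, 50:411--451, 2023.
\bibitem{KL} M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49:2231--2249, 2021.
\bibitem{Ko} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.
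\bibitem{Le} A. Leibman. Multiple recurrence theorem for measure preserving actions of a nilpotent group. \emph{Geom. Funct. Anal.}, 8:853--931, 1998.
\bibitem{Pi} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission}, 16:120--133, 1980.
\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897, 2020.
\bibitem{VZ} A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.}, 12:2095--2119, 2011.
\bibitem{Vi} A. G. Vitushkin. On Hilbert's thirteenth problem. \emph{Dokl. Akad. Nauk SSSR}, 95:701--704, 1954.
\bibitem{WC} S. Wang and G. Cao. Robust deep neural network estimation for multi-dimensional functional data. arXiv:2205.09604, 2022.
\bibitem{WCS} S. Wang, G. Cao and Z. Shang. Estimation of the mean function of functional data via deep neural networks. \emph{Stat}, 10:e393, 2021.
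\bibitem{Wa} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem{We} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{Wh} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.
\bibitem{YYZ} S. Yan, F. Yao and H. Zhou. Deep regression for repeated measurements. arXiv:2302.13908, 2023.
\end{thebibliography}

\end{document}
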